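# Adapting to Confounder Shift without Proxies under Sparse Mechanisms and Pervasive Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift in an unobserved confounder $Z$ changes the optimal predictor of $Y$ from $X$. Nonparametric corrections rely on proxies, concept variables or extra domains. We show that the $d$ features can replace these under two structural conditions. First, given $Z$, the features form a bounded-degree Markov random field with bounded conditional densities and an unknown graph, and the label depends on at most $s$ unknown features. Second, $Z$ has at most $k$ values, none rare in training, and any two remain separated after any $m$ features are discarded, where $m=O(k+s)$ for fixed degree.

The test predictor is then identified, with a Lipschitz constant independent of $d$. For finite alphabets and fixed structural parameters, $N$ unlabeled training inputs, $n\le N$ labeled pairs and $n'\le N$ test inputs give the minimax error $\sqrt{d\log d/N}+\sqrt{\log d/n}+1/\sqrt{n'}$. Observing $Z$ during training would not improve this rate. With polynomially many unlabeled inputs, adaptation takes polynomial time. For a continuous confounder with Lipschitz, evenly spread effects, we prove approximate identification with an error that vanishes as $d$ grows.

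## 1 INTRODUCTION

We study prediction when an unobserved variable $Z$ influences both the features $X=(X_1,\dots,X_d)$ and the label $Y$, and the distribution of $Z$ changes at deployment. The best test predictor averages $P(Y\mid X,Z)$ over the test posterior of $Z$. Neither ingredient is observed, and a predictor fitted to the training data can stay biased however many samples it sees.

Nonparametric solutions use auxiliary data. Alabdulmohsin et al. (2023) need a proxy and a concept variable. Tsai et al. (2024) need a proxy together with a concept or several labeled domains. Prashant et al. (2025) use one extra variable to approximately identify the posterior of a discrete $Z$ under a weak overlap condition, and argue that many features make that condition easier to meet. Their work raises three questions. Can the features replace the last auxiliary variable too? What does hiding $Z$ cost in samples? Can $Z$ be continuous?

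We answer these questions when direct dependence is sparse and confounding is widespread. No feature has to be a valid proxy. Each feature may carry vanishing information about $Z$, and all of them together may leave $Z$ uncertain. The last point matters because, if $X$ determined $Z$, the predictor would not shift.

**Contributions.** For a finite confounder satisfying Assumptions 1–3, we prove:

1. The latent posterior and the test predictor are identified without auxiliary data, with dimension-free stability (Theorem 1). For fixed degree, the number of affected features that we require has the optimal order (Proposition 1).
2. For finite alphabets and fixed structural parameters, we determine the minimax rate. It equals the rate of a learner that observes $Z$ in training (Theorem 3).
3. In the same setting, a polynomial-time learner attains the optimal numbers of labels and test inputs, using more unlabeled training inputs (Theorem 4).

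Under Assumption 4, Theorem 2 gives approximate identification for continuous confounders. Its logarithmic stability cannot be improved to a power law (Proposition 2).

## 2 RELATED WORK

**Proxy Methods.** Beyond the papers above, Iglesias-Alonso et al. (2025) transfer causal effects using a proxy and several domains. Rahiminasab et al. (2026) allow imperfect proxies under a rank condition across domains. We use one training domain and no proxy, and restrict the dependence within each latent class instead. Our predictor has the gate-and-experts form of Prashant et al. (2025). As in their method, the gate is reweighted by the moment equations of Lipton et al. (2018).

**Mixtures of Product Distributions.** Conditionally independent views identify finite mixtures (Kruskal, 1977; Allman et al., 2009; Tahmasebi et al., 2018), and quantitative versions are known (Bhaskara et al., 2014; Gordon et al., 2021). Removing one component with each view is a standard idea in this literature. The guess-and-select design of our efficient learner follows Feldman et al. (2008).

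**Mixtures of Graphical Models.** This is the closest technical work. Anandkumar et al. (2012) treat unknown graphs using rank conditions and an isolated variable. Gordon et al. (2023) identify mixtures of Bayesian networks on a known graph of degree $\Delta$ from $\Omega(k\Delta^4)$ suitably separated variables. We borrow their idea of conditioning on disjoint Markov boundaries. Mazaheri et al. (2023) recover the graph by rank tests. Our results need no known graph, isolated variable, genericity or constant separation of individual features. They give constants independent of $d$ and an optimal rate for the shifted predictor.

**Dense Confounding.** Sparse direct effects and widespread confounding have been separated in Gaussian and linear models (Chandrasekaran et al., 2012; Ćevid et al., 2020). Wang and Blei (2019) use many causes that determine the confounder. Our model is nonparametric and leaves the confounder uncertain.

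## 3 NOTATION AND PROBLEM FORMULATION

**Notation.** All variables take values in standard Borel spaces. Feature $i$ has a reference probability measure $\mu_i$, uniform if its range is finite. Densities are taken with respect to $\mu=\bigotimes_i\mu_i$. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities, and $x_{-B}$ for the coordinates outside $B$.

The training and test laws of $(X,Y)$ are $P$ and $Q$. Class $z$ has training probability $\pi_z$, feature density $p_z$ and *expert* $f_z(\cdot\mid x)=P(Y\in\cdot\mid x,z)$. The *gate* is $g_z(x)=P(Z=z\mid x)$, and $w_z=Q(Z=z)/\pi_z$.

**Definition 1 (Proxy-Free OOD).** The densities $p_z$ and experts $f_z$ are the same in training and test, while the law of $Z$ may change. From training data on $(X,Y)$ and test data on $X$, the task is to find a conditional law $F$ with small error
$$\mathrm{Err}(F)=E_Q\|F(\cdot\mid X)-Q(\cdot\mid X)\|.$$

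For every loss in $[0,1]$, acting optimally for $F$ has excess test risk at most $\mathrm{Err}(F)$. Bayes' rule gives
$$\frac{dQ_X}{dP_X}=\sum_z w_zg_z,\qquad Q(\cdot\mid x)=\frac{\sum_z w_zg_z(x)f_z(\cdot\mid x)}{\sum_z w_zg_z(x)}.\tag{1}$$

Primes denote a second model. To *align* two models is to relabel their classes and possibly add empty ones. An empty class has gate zero, weight $w_z=0$ and a constant expert.

## 4 THEORY

We state the assumptions, give the result for finite confounders, and then turn to continuous ones.

### 4.1 Assumptions

For a positive density $p$, let $p^i=p/\int p\,d\mu_i$ be the conditional density of feature $i$ given all others. Call $p$ *$(\Delta,\tau)$-local* if $\tau\le p^i\le1/\tau$ for all $i$, and there is a graph of maximum degree at most $\Delta$ such that each $p^i$ depends only on $i$ and its neighbors.

**Assumption 1 (Sparse Mechanisms).** There are at most $k$ classes. Every $p_z$ is $(\Delta,\tau)$-local. The experts together depend on at most $s$ features.

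The graphs are unknown and may differ between classes. The $s$ features are also unknown.

We measure how much two densities differ once their $m$ most informative features are discarded:
$$\delta_i(p,q)=\|p^i-q^i\|_{L^2(\mu)},\qquad D_m(p,q)=\min_{|R|\le m}\Big(\sum_{i\notin R}\delta_i(p,q)^2\Big)^{1/2}.$$
Throughout,
$$b=9\Delta^2+1,\qquad m=8kb^2+2sb.$$

**Assumption 2 (Pervasive Confounding).** For all $z\ne z'$, $D_m(p_z,p_{z'})\ge\gamma>0$.

**Assumption 3 (Confounder Support).** Every class has $\pi_z\ge\rho>0$.

**Discussion.** Assumption 2 asks for a constant amount of signal in total. It holds if $m+1$ features each have $\delta_i\ge\gamma$. It also holds if $d\ge2m$ and every feature has $\delta_i\ge\gamma\sqrt{2/d}$. By comparison, Proposition 1 of Prashant et al. (2025) assumes a constant conditional divergence for every feature. When $\gamma$ is small, our posterior can be close to the prior at every $x$, so weak overlap need not hold. Appendix B gives examples.

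### 4.2 Identifiability

**Theorem 1 (Dimension-Free Identifiability).** There is a constant $C=C(k,\Delta,\tau,\gamma,\rho)$ such that any two models satisfying Assumptions 1–3 can be aligned so that
$$E_P|g(X)-g'(X)|_1\le C\|P_X-P'_X\|$$
and
$$E_Q\|Q(\cdot\mid X)-Q'(\cdot\mid X)\|\le C\big(\|P-P'\|+\|Q_X-Q'_X\|\big).$$
The constant does not depend on $d$, $s$ or the ranges of the variables.

**Proof Sketch.** The argument has three steps.

1. **Blocks.** Fix a class. Its rivals in both models take turns claiming disjoint neighborhoods, so that each obtains a constant amount of signal against it.
2. **Isolation.** Each block yields a bounded signed function with conditional mean one under the fixed class and zero under one rival. Their product removes all rivals.
3. **Comparison.** Two disjoint such products show that the gates agree. A product that avoids the label's features then separates the experts and the weights.

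Appendices A.1–A.3 contain the proof.

**Corollary 1 (Full Identifiability).** Under Assumptions 1–3, $P_X$ determines the number of classes and the gate up to permutation. The pair $(P,Q_X)$ determines the test predictor.

The required spread must grow with each structural parameter.

**Proposition 1.** Let $k\ge2$, $0\le m'<\max\{k-2,\,s,\,\Delta+1\}$ and $d>m'$. For suitable $\tau,\gamma,\rho>0$, two models satisfy Assumptions 1–3 with $m'$ in place of $m$, have the same $(P,Q_X)$, and have different test predictors.

For a continuous confounder we replace Assumptions 1–3 by the following.

**Assumption 4 (Diffuse Continuous Confounder).** The variable $Z$ takes values in a Borel subset of $[0,1]^\ell$, and $dQ_Z/dP_Z\le1/\rho$. All $p_z$ are $(\Delta,\tau)$-local for one unknown graph. The experts together depend on at most $s$ features. For all $z,z',i,x$,
$$|p_z^i(x)-p_{z'}^i(x)|\le\frac{L|z-z'|}{\sqrt d},\qquad D_0(p_z,p_{z'})\ge\gamma|z-z'|,\qquad \|f_z(\cdot\mid x)-f_{z'}(\cdot\mid x)\|\le L|z-z'|.$$

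The total signal in the features stays bounded as $d$ grows. The law of $Z$ and its shift need not be smooth.

**Theorem 2 (Continuous Confounders).** There is $C=C(\ell,\Delta,s,\tau,\gamma,L,\rho)$ with the following property. If two models satisfy Assumption 4 and $\varepsilon=\|P-P'\|+\|Q_X-Q'_X\|\le1/2$, then
$$E_Q\|Q(\cdot\mid X)-Q'(\cdot\mid X)\|\le C\Big(d^{-1/(2\ell+5)}+\big(\log(1/\varepsilon)\big)^{-1/(2\ell+4)}\Big).$$
The last term is zero when $\varepsilon=0$.

**Proof Sketch.** We apply one signed linear map to both models. It replaces a small fraction of the weak features by strongly informative bits. These bits nearly determine $Z$, so the transformed problem is nearly a covariate shift and its test law is nearly determined. Summing out the bits returns the original law of the label and the remaining features. Appendix A.4 contains the proof.

**Proposition 2.** Take $\ell=L=1$, $\Delta=s=0$ and $\tau=\gamma=\rho=1/2$. For all $d$ and all integers $r\ge1$, two models satisfy Assumption 4 with $\varepsilon\le r^{-r/2}$, while the left side in Theorem 2 is at least $1/r-\varepsilon$. If $r>d$, then $\varepsilon=0$.

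Thus neither exact identification nor a power-law bound in $\varepsilon$ is possible under Assumption 4.

## 5 METHODOLOGY

In this section $d\ge2$, and every feature and the label take at most $n_a$ values. The learner knows the parameters of Assumptions 1–3. It receives three independent samples: $N$ training inputs, $n$ labeled training pairs and $n'$ test inputs.

### 5.1 Training

**Estimating the Gate.** Let $\mathcal P$ contain the mixtures of at most $k$ $(\Delta,\tau)$-local densities that satisfy Assumption 2. Use the $N$ inputs to compute Yatracos' minimum distance estimate in $\mathcal P$ (Devroye and Lugosi, 2001). Let $\hat g$ be the gate of that mixture.

**Estimating the Experts.** For a class $z$, a label $y$, a set $R$ of at most $2s$ features and a configuration $t$, consider the labeled-sample average of
$$\hat g_z(X)\,1\{X_R=t\}\Big(1\{Y=y\}-\sum_j\hat g_j(X)f_j(y\mid X)\Big).\tag{2}$$
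Among experts that together use at most $s$ features, let $\hat f$ minimize the largest absolute value of these averages. This is one linear program for each set of features. Also store the labeled-sample average $\hat\Gamma$ of $\hat g\hat g^\top$.

### 5.2 Testing

Let $\bar g$ be the average of $\hat g$ over the test inputs. Choose $\hat w$ with entries in $[0,1/\rho]$ to minimize $|\hat\Gamma\hat w-\bar g|_\infty$. Substitute $(\hat w,\hat g,\hat f)$ into (1) to obtain $\hat F$, using any distribution where the denominator vanishes. This phase needs no training samples.

**Theorem 3 (Minimax Rate).** Under Assumptions 1–3,
$$E\,\mathrm{Err}(\hat F)\le C\psi,\qquad \psi=\min\Big\{1,\ \sqrt{\frac{d\log d}{N}}+\sqrt{\frac{\log d}{n}}+\frac1{\sqrt{n'}}\Big\}.$$
Conversely, let $k,n_a\ge2$, $\Delta,s\ge1$, $\tau,\rho\le1/2$, $\gamma\le1$, $n,n'\le N$ and $d\ge d_0$. Every learner has expected error at least $c\psi$ on some such model, even if it observes $Z$ for every training sample. The positive constants $c,C,d_0$ depend only on $k,\Delta,s,\tau,\gamma,\rho,n_a$.

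The minimum distance step is not known to be efficient. It can be replaced at the cost of more unlabeled data.

**Theorem 4 (Polynomial-Time Adaptation).** Fix $k,\Delta,s,\tau,\gamma,\rho,n_a$. Under Assumptions 1–3, there is a learner that reaches expected error $\varepsilon$ with
$$n=O(\varepsilon^{-2}\log d),\qquad n'=O(\varepsilon^{-2}),$$
and with $N$ and running time polynomial in $d/\varepsilon$.

This learner computes no partition function and needs no decay of correlations. The proofs are in Appendices A.5 and A.6.

## 6 CONCLUSION

With sparse mechanisms and a pervasive finite confounder, adaptation needs no auxiliary variable. For finite alphabets, hiding the confounder costs only a constant factor in the minimax error. Under a Lipschitz version of the conditions, many weak features also approximately identify the predictor for a continuous confounder.

The results are theoretical. Our constants grow at least exponentially in $k$, and the degree of the polynomial in Theorem 4 depends on the structural parameters. We have not attained the optimal $N$ in polynomial time, and we do not claim that the exponents in Theorem 2 are sharp.

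### References

Alabdulmohsin, I., et al. (2023). Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*.

Allman, E., Matias, C., and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*

Anandkumar, A., Hsu, D., Huang, F., and Kakade, S. (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician*.

Bhaskara, A., Charikar, M., and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*.

Bresler, G., Mossel, E., and Sly, A. (2013). Reconstruction of Markov random fields from samples. *SIAM J. Comput.*

Ćevid, D., Bühlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *JMLR*.

Chandrasekaran, V., Parrilo, P., and Willsky, A. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.*

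Devroye, L., and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Devroye, L., Mehrabian, A., and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*

Feldman, J., O'Donnell, R., and Servedio, R. (2008). Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*

Goldberg, P., and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.

Gordon, S., Mazaheri, B., Rabani, Y., and Schulman, L. (2021). Source identification for mixtures of product distributions. *COLT*.

Gordon, S., Mazaheri, B., Rabani, Y., and Schulman, L. (2023). Causal inference despite limited global confounding via mixture models. *CLeaR*.

Iglesias-Alonso, M., Schur, F., von Kügelgen, J., and Peters, J. (2025). Transferring causal effects using proxies. *NeurIPS*.

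Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*

Lipton, Z., Wang, Y.-X., and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.

Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. (2023). Causal discovery in mixtures of populations. arXiv:2311.07454.

Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Prashant, P., Khatami, S. B., Ribeiro, B., and Salimi, B. (2025). Scalable out-of-distribution robustness in the presence of unobserved confounders. *AISTATS*. arXiv:2411.19923.

Rahiminasab, Z., Soumi, R., Klami, A., and Kaski, S. (2026). Point-identification of a robust predictor under latent shift with imperfect proxies. arXiv:2603.15158.

Tahmasebi, B., Motahari, S., and Maddah-Ali, M. (2018). On the identifiability of finite mixtures of finite product measures. arXiv preprint.

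Tsai, K., et al. (2024). Proxy methods for domain adaptation. *AISTATS*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Y., and Blei, D. (2019). The blessings of multiple causes. *JASA*.

# Supplementary Materials

## A PROOFS

The positive constants $c,C$ may change between occurrences. They depend only on the parameters allowed in the theorem being proved.

### A.1 Elementary Facts

**(F1)** If $\tau\le p^i\le1/\tau$ for all $i$, the conditional density of $X_B$ given any other features lies in $[\tau^{|B|},\tau^{-|B|}]$. Indeed, each factor in the chain rule is an average of values of some $p^i$. The hypothesis passes to mixtures, whose single-feature conditionals are averages of those of the components.

**(F2)** If $x,x'$ differ only on $B$, changing one coordinate at a time writes $p(x)/p(x')$ as a product of $|B|$ ratios of values of $p^i$, $i\in B$. For local $p$, it follows that $p(x_B\mid x_{-B})$ depends only on $B$ and its neighbors. Disjoint sets with no edges between them are therefore independent given the remaining features.

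**(F3)** For two laws $M,M'$ of a pair $(V,V')$,
$$E_M\|M(\cdot\mid V)-M'(\cdot\mid V)\|\le2\|M-M'\|.$$
This follows by comparing both laws with $M_V\otimes M'(\cdot\mid V)$.

**(F4)** Let $p,q$ be local. Suppose $B$ contains $i$ and its neighbors in both graphs, and $|B|\le b$. For every $x_{-B}$, the conditional densities $\nu,\nu'$ of $X_B$ satisfy
$$\delta_i(p,q)\le C\|\nu-\nu'\|_2\le C\|\sqrt\nu-\sqrt{\nu'}\|_2.$$
To see this, put $\bar\nu=\int\nu\,d\mu_i$ and define $\bar\nu'$ likewise. Then
$$p^i-q^i=\frac{\nu-\nu'}{\bar\nu}+q^i\,\frac{\bar\nu'-\bar\nu}{\bar\nu},$$
and the left side depends only on $x_B$. Now apply (F1) and Jensen's inequality.

### A.2 Isolating a Class

**Lemma 1.** Let $p,p^\circ,q_1,\dots,q_r$ be local, with $r\le4k$, and let $R$ be a set of features. Suppose $D_{rb^2+|R|b}(p,q_l)\ge\gamma/2$ for every $l$. There are disjoint sets $B_1,\dots,B_r$ outside $R$ and functions $h_1,\dots,h_r$ such that:

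1. No edge of the graph of $p$ or $p^\circ$ joins two different sets $B_l$.
2. The function $h_l$ does not depend on $x_{B_j}$ for $j\ne l$.
3. $E_p[h_l\mid X_{-B_l}]=1$ and $E_{q_l}[h_l\mid X_{-B_l}]=0$.
4. $|h_l|\le C$.

There is also a *small-block version*. In it, item 4 becomes $|h_l|\le Cd$, and $h_l$ depends on a set of at most $b$ features that contains $B_l$ and its neighbors in the graph of $p$.

*Proof.* Let $G_l$ be the union of the graphs of $p$, $p^\circ$ and $q_l$. A ball of radius two in $G_l$ has at most $b$ vertices, and each vertex lies in at most $b$ such balls.

The indices $l=1,\dots,r$ take turns. On its turn, $l$ considers the centers $i$ whose radius-two ball in $G_l$ avoids $R$ and all balls already chosen. It chooses one with the largest $\delta_i(p,q_l)^2$, or passes if there is none. Stop when all indices pass.

Fix $l$. List the values $\delta_i(p,q_l)^2$ as $a_1\ge a_2\ge\cdots$, followed by zeros. Before the $t$-th turn of $l$, at most $|R|b+trb^2$ centers are unavailable to it. Its total is therefore at least
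$$\sum_{t\ge1}a_{|R|b+trb^2+1}\ \ge\ \frac1{rb^2}\sum_{j>|R|b+rb^2}a_j\ \ge\ \frac{\gamma^2}{4rb^2}.$$

Let $B_l$ be the union of the radius-one balls in $G_l$ around its centers. Given $x_{-B_l}$, these balls are independent under both $p$ and $q_l$. By (F4), the Hellinger affinity of the two conditional laws of $X_{B_l}$ is at most $\prod_i(1-c\delta_i^2)\le e^{-c}$, where the product runs over the centers of $l$.

Let $A_l$ be the event that the conditional density under $p$ exceeds that under $q_l$. Half the total variation norm is at least one minus the affinity. Hence
$$t_l:=p(A_l\mid x_{-B_l})-q_l(A_l\mid x_{-B_l})\ge c$$
for every $x_{-B_l}$. Define
$$h_l=\big(1_{A_l}-q_l(A_l\mid x_{-B_l})\big)/t_l.$$
Items 3 and 4 follow. By (F2), $h_l$ depends only on the radius-two balls chosen by $l$. All chosen balls are disjoint, which gives items 1 and 2.

For the small-block version, stop after one round. The chosen center has $\delta_i^2\ge\gamma^2/(4d)$, so $t_l\ge c/d$. ∎

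For a set $J$ of indices, put $H=\prod_{l\in J}h_l$ and $U=\bigcup_{l\in J}B_l$. Conditioning on the complement of one block at a time gives
$$E_p[H\mid X_{-U}]=1,\qquad E_{q_l}[H\mid X_{-U}]=0\quad(l\in J).\tag{3}$$

### A.3 Proof of Theorem 1 and Corollary 1

For a set $U$ of features, write
$$\varepsilon_U=E_P\big\|P(X_U\in\cdot\mid X_{-U})-P'(X_U\in\cdot\mid X_{-U})\big\|.$$

**Lemma 2 (Gate).** Let $P_X,P'_X$ be mixtures of at most $k$ local densities, each satisfying Assumption 2. After alignment,
$$E_P|g-g'|_1\le C\|P_X-P'_X\|\qquad\text{and}\qquad E_P|g-g'|_1\le Cd^{4k}\max_{|U|\le4kb}\varepsilon_U.$$

*Proof.* Let $M=4kb^2$. Call $p_z$ and $p'_j$ *partners* if $D_M(p_z,p'_j)<\gamma/2$. Minkowski's inequality gives
$$D_{2M}(p,p'')\le D_M(p,p')+D_M(p',p'').$$
Since $2M\le m$, each component has at most one partner. Give partners the same label, and pair every other component with an empty class.

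Fix a nonempty class $z$ of $P$. Let $p=p_z$, and let $p^\circ$ be its partner, or $p$ itself if it has none. Every remaining component of either mixture is at $D_M$-distance at least $\gamma/2$ from $p$. List each of these rivals twice and apply Lemma 1 with $R=\emptyset$.

The two copies give sets $U_1,U_2$ and functions $H_1,H_2$ satisfying (3). The function $H_1$ does not depend on $U_2$, and $H_2$ does not depend on $U_1$. Let $K\ge1$ bound both functions, and put $U=U_1\cup U_2$.

Fix $u=x_{-U}$. By item 1 of Lemma 1, the conditional laws of $X_U$ under $p$ and $p^\circ$ are products $\nu=\nu_1\otimes\nu_2$ and $\nu^\circ=\nu_1^\circ\otimes\nu_2^\circ$. Put $\alpha=P(Z=z\mid u)$ and $\alpha^\circ=P'(Z=z\mid u)$. As measures on $x_U$,
$$P(\cdot\mid u)-P'(\cdot\mid u)=\alpha\nu-\alpha^\circ\nu^\circ+\text{a linear combination of the rivals' conditional laws}.$$
Let $e$ be the norm of the left side.

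Multiply by $H_1$ and integrate over $U_1$. The rivals vanish by (3). With $\kappa=\int H_1\,d\nu_1^\circ$, this gives
$$\|\alpha\nu_2-\alpha^\circ\kappa\nu_2^\circ\|\le Ke.$$
Comparing total masses gives $|\alpha-\alpha^\circ\kappa|\le Ke$, and hence $\alpha\|\nu_2-\nu_2^\circ\|\le2Ke$. The same argument with $H_2$ gives $\alpha\|\nu_1-\nu_1^\circ\|\le2Ke$. Since $\int H_1\,d\nu_1=1$, we also have $\alpha|\kappa-1|\le2K^2e$.

If $\alpha^\circ\le\alpha$, it follows that
$$\alpha-\alpha^\circ\le|\alpha-\alpha^\circ\kappa|+\alpha^\circ|\kappa-1|\le3K^2e.$$
In all cases, therefore,
$$\int(\alpha\nu-\alpha^\circ\nu^\circ)_+\le\alpha\|\nu-\nu^\circ\|+(\alpha-\alpha^\circ)_+\le7K^2e.$$

Now $\alpha\nu=g_zP(\cdot\mid u)$ and $\alpha^\circ\nu^\circ=g'_zP'(\cdot\mid u)$. Replacing $P'(\cdot\mid u)$ by $P(\cdot\mid u)$ costs at most $e$. Averaging over $u$ gives
$$E_P(g_z-g'_z)_+\le8K^2\varepsilon_U.$$
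Both gates sum to one, so $|g-g'|_1=2\sum_z(g_z-g'_z)_+$. The first claim follows from $K\le C$ and (F3). The second follows from the small-block version, where $K\le Cd^{2k}$ and $|U|\le4kb$. ∎

**Lemma 3 (Unmixing).** Suppose Assumptions 1 and 2 hold and $|R|\le2s$. Let $\varphi_z$ be bounded functions of $x_R$ whose values are real numbers or signed measures. Then
$$\sum_zE_P\big[g_z\|\varphi_z\|\big]\le C\,E_P\Big\|\sum_zg_z\varphi_z\Big\|.$$

*Proof.* Fix a nonempty class $z$. Apply Lemma 1 with $p=p^\circ=p_z$, the other classes as rivals, and the set $R$. This is allowed because $kb^2+2sb\le m$. The resulting set $U$ avoids $R$, so (3) gives
$$E_P[Hg_j\mid X_R]=1\{j=z\}\,E_P[g_z\mid X_R].$$
Thus $E_P[H\sum_jg_j\varphi_j\mid X_R]=E_P[g_z\mid X_R]\,\varphi_z$. Take norms and expectations, use $|H|\le C$, and sum over $z$. ∎

We next bound the error of a plug-in predictor. For nonnegative measures $\lambda,\hat\lambda$ with masses $a,\hat a$,
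$$a\,\|\lambda/a-\hat\lambda/\hat a\|\le2\|\lambda-\hat\lambda\|.$$
This remains true with any probability measure in place of $\hat\lambda/\hat a$ when $\hat a=0$. Apply it to the numerator in (1). Any predictor $\hat F$ built from $(\hat w,\hat g,\hat f)$ with $0\le\hat w_z\le1/\rho$ then satisfies
$$\mathrm{Err}(\hat F)\le\frac2\rho E_P|\hat g-g|_1+\frac2\rho\sum_zE_P\big[g_z\|\hat f_z-f_z\|\big]+2\sum_z\pi_z|\hat w_z-w_z|.\tag{4}$$

*Proof of Theorem 1.* Lemma 2 gives the first claim. Put $\varepsilon=\|P-P'\|+\|Q_X-Q'_X\|$. By (F3) and (1),
$$E_P\Big\|\sum_zg_z(f_z-f'_z)\Big\|\le2\|P-P'\|+E_P|g-g'|_1\le C\varepsilon,$$
$$E_P\Big|\sum_zg_z(w_z-w'_z)\Big|\le\|Q_X-Q'_X\|+\frac{\|P_X-P'_X\|+E_P|g-g'|_1}{\rho}\le C\varepsilon.$$
Apply Lemma 3 to both inequalities. For the first, $R$ contains the features used by the experts of either model. For the second, $R$ is empty. Substituting $(w',g',f')$ into (4) proves the second claim. ∎

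Corollary 1 is the case of zero distances. A nonempty class has a positive gate, so it cannot then be paired with an empty one.

### A.4 Proof of Theorem 2

We show that for every $\eta\ge d^{-1/(2\ell+5)}$ the error is at most
$$C\eta+\varepsilon\exp(C\eta^{-2\ell-4}).\tag{5}$$
The theorem follows by taking $\eta$ to be the larger of $d^{-1/(2\ell+5)}$ and $(2C/\log(1/\varepsilon))^{1/(2\ell+4)}$. The error never exceeds two, so we may assume that $\eta$ is below a small constant.

**Step 1: Blocks.** Choose an $\eta$-net of size at most $C\eta^{-\ell}$ in each model's latent space. For every pair of distinct points in the same net, we form $\lceil\eta^{-3}\rceil$ blocks. This makes $r\le C\eta^{-2\ell-3}$ blocks in all. Each has $t=\lceil\eta^{2\ell+5}d\rceil$ centers, so $rt\le C\eta^2d$.

For each pair $z,z'$, Assumption 4 gives at least $\gamma^2d/(2L^2)$ features with $\delta_i\ge\gamma|z-z'|/\sqrt{2d}$. Choose that pair's centers greedily among them. Require all radius-two balls, in the union of the two graphs, to be disjoint and to avoid the features used by either model's experts. This excludes at most $rtb^2+2sb\le C\eta^2d$ centers, so the choice is possible for small $\eta$.

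Let $B_l$ be the union of the radius-one balls of block $l$. Put $U=\bigcup_lB_l$, $V=X_{-U}$ and $\lambda=\sqrt{t/d}$. In both models, the balls and $Y$ are mutually independent given $(Z,V)$.

**Step 2: Signal in a block.** Fix $V$ and two values $z,z'$ in one model, and put $\sigma=|z-z'|/\sqrt d$. The likelihood ratio on a block is $\Lambda=\prod_{j\le t}(1+\xi_j)$, with one factor for each ball. Under $p_z$ the $\xi_j$ are independent and centered. By (F2) and Assumption 4, $|\xi_j|\le C\sigma$.

The partial products form a martingale with fourth moments at most $e^{Ct\sigma^2}\le C$. Burkholder's inequality bounds $\|\Lambda-1\|_4^2$ by a constant times the sum of the squared $L^4$ norms of the increments. Hence $\|\Lambda-1\|_4\le C\sqrt t\,\sigma$.

If $z,z'$ is the block's own pair, (F4) gives $E\xi_j^2\ge c\sigma^2$, so $\|\Lambda-1\|_2^2\ge ct\sigma^2$. Hölder's inequality then gives
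$$\|\Lambda-1\|_1\ge\|\Lambda-1\|_2^3/\|\Lambda-1\|_4^2\ge c\sqrt t\,\sigma.$$

Thus the conditional laws of a block differ by at most $C\lambda|z-z'|$ for every pair, and by at least $c\lambda|z-z'|$ for its own pair. The same upper bound applied to all $rt$ balls gives
$$\|p_z(x_U\mid V)-p_{z'}(x_U\mid V)\|\le C\eta.\tag{6}$$

**Step 3: Amplification.** Given $V$, let $A_l$ be the event in block $l$ on which the first conditional density of its pair exceeds the second. Put $a_l=P(A_l\mid V)$ and $a'_l=P'(A_l\mid V)$. By Step 2 there is $C_0$ such that every $p_z(A_l\mid V)$ is within $C_0\lambda$ of $a_l$, and every $p'_z(A_l\mid V)$ is within $C_0\lambda$ of $a'_l$.

Call $V$ *good* if $|a_l-a'_l|\le C_0\lambda$ for all $l$. By (F3) and Markov's inequality, $V$ fails to be good with probability at most $Cr\varepsilon/\lambda$ under each of $P,P',Q,Q'$.

As in noise correction (Natarajan et al., 2013), we use signed weights. Define
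$$\kappa_l(1\mid x)=\frac12+\frac{1_{A_l}-a_l}{4C_0\lambda},\qquad \kappa_l(0\mid x)=1-\kappa_l(1\mid x).$$
Map a measure on $(X,Y)$ to a measure on $(W,V,Y)$, with $W\in\{0,1\}^r$, as follows. Restrict it to good $V$, multiply by $\prod_l\kappa_l(W_l\mid x)$, and integrate out $x_U$. This linear map has norm at most
$$K=(C/\lambda)^r\le\exp(C\eta^{-2\ell-4}).$$

For good $V$, the mean of $\kappa_l(1\mid X)$ given $(Z,V)$ lies in $[0,1]$ in both models. The images $\tilde P,\tilde Q,\tilde P',\tilde Q'$ are therefore nonnegative measures. In each, given $(Z,V)$, the $W_l$ are independent bits with these means and are independent of $Y$. Moreover,
$$\|\tilde P-\tilde P'\|\le K\varepsilon,\qquad\|\tilde Q_{W,V}-\tilde Q'_{W,V}\|\le K\varepsilon,\qquad\tilde Q\le\tilde P/\rho.\tag{7}$$

**Step 4: Decoding.** Work in the first model and fix a good $V$. For each pair $e=\{z_1,z_2\}$ in its net, let $\bar W_e$ be the average of that pair's bits, and let $\chi_e(z)$ be its mean given $Z=z$. By Step 2, $\chi_e$ is $C$-Lipschitz and $|\chi_e(z_1)-\chi_e(z_2)|\ge c|z_1-z_2|$.

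Let $\hat z$ be a net point minimizing $\max_e|\bar W_e-\chi_e(\hat z)|$. By Hoeffding's inequality, all averages are within $\eta$ of their means except with probability $C\eta^{-2\ell}e^{-2/\eta}\le C\eta$.

On that event, the net point $z_0$ nearest to $Z$ has objective at most $C\eta$, and hence so does $\hat z$. If $\hat z\ne z_0$, the pair $\{\hat z,z_0\}$ gives $|\hat z-z_0|\le C\eta$. Consequently $E[\,|\hat z-Z|\mid Z,V]\le C\eta$. This also holds when the net has a single point.

**Step 5: Covariate shift.** Put $F(\cdot\mid W,V)=f_{\hat z}(\cdot\mid V)$. The experts are Lipschitz, so
$$\|\tilde P-\tilde P_{W,V}\otimes F\|+\|\tilde Q-\tilde Q_{W,V}\otimes F\|\le C\eta.$$
The second model gives a kernel $F'$ with the same property.

The first bound in (7) yields $\int\|F-F'\|\,d\tilde P\le C(\eta+K\varepsilon)$. The third transfers this bound to $\tilde Q$. The second then gives $\|\tilde Q-\tilde Q'\|\le C(\eta+K\varepsilon)$.

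Since $\kappa_l(0\mid x)+\kappa_l(1\mid x)=1$, summing out $W$ recovers the original laws of $(V,Y)$ on the good event. Adding its complement shows that $\|Q_{V,Y}-Q'_{V,Y}\|$ is bounded by (5).

Finally, (6) puts $Q$ within $C\eta$ of $Q_{V,Y}\otimes p_z(x_U\mid V)$ for any fixed $z$. Under the latter law, $Y$ is independent of $X_U$ given $V$. By (F3),
$$E_Q\|Q(\cdot\mid X)-Q(\cdot\mid V)\|\le C\eta.$$
The same holds for $Q'$, and taking its expectation under $Q_X$ instead of $Q'_X$ costs at most $2\varepsilon$. Apply (F3) to the two laws of $(V,Y)$ and use the triangle inequality. This proves (5). ∎

### A.5 Proof of Theorem 3

**Upper bound for the gate.** We use two published results.

- Suppose the true density lies in $\mathcal P$, and the sets $\{P_1>P_2\}$ with $P_1,P_2\in\mathcal P$ have VC dimension at most $v$, where $v\ge1$. Then the minimum distance estimate has expected $L^1$ error at most $C\sqrt{v/N}$ (Devroye and Lugosi, 2001).
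- Any $v\ge j$ real polynomials of degree at most $D$ in $j$ variables realize at most $(8eDv/j)^j$ sign patterns (Warren's bound; see Goldberg and Jerrum, 1995).

Devroye et al. (2020) use the first result in the same way for a single graphical model.

By (F2), a weighted local density is a constant times a product of $d$ tables, each on at most $\Delta+1$ features. Once the $2k$ graphs are fixed, $P_1(x)-P_2(x)$ is a polynomial of degree at most $d+1$ in at most $Cd$ parameters. There are at most $(d+1)^{2k\Delta d}$ choices of graphs.

A shattered set of size $v$ therefore satisfies $v\le Cd$ or $2^v\le(dv)^{Cd}$. In either case $v\le Cd\log d$. By Lemma 2, the error $\varepsilon_g=E_P|\hat g-g|_1$ has expectation at most $C\sqrt{d\log d/N}$.

**Upper bound for the experts and weights.** Let $|R|\le2s$, and let $\varphi_z$ be real functions of $x_R$. We claim that, with $z$ ranging over nonempty classes,
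$$\max_{z,t}|\varphi_z(t)|\le C\max_{z,t}\Big|E_P\Big[g_z1\{X_R=t\}\sum_jg_j\varphi_j\Big]\Big|.\tag{8}$$
Call the two maxima $M$ and $\eta$. By (F1) and Assumption 3, $P(Z=z,X_R=t)\ge c$. Lemma 3 then gives $cM\le E_P|\sum_jg_j\varphi_j|$. Expanding one factor of the square gives $E_P(\sum_jg_j\varphi_j)^2\le CM\eta$. These two inequalities imply (8).

Now condition on $\hat g$. Adding empty classes does not change either minimization in Section 5. Each average in (2) is a combination, with boundedly many coefficients in $[-1,1]$, of averages from a fixed list of $d^{C}$ bounded functions.

By Hoeffding's inequality, all these averages are within some $\eta_1$ of the corresponding population moments with the true gate, uniformly over the experts, where
$$E\eta_1\le C\big(\varepsilon_g+\sqrt{\log d/n}\big).$$
The true experts have population moments zero. Those of $\hat f$ are therefore at most $2\eta_1$. Apply (8) with $\varphi_z=f_z(y\mid\cdot)-\hat f_z(y\mid\cdot)$, taking $R$ to contain both sets of features. Every expert of a nonempty class is then accurate to $C\eta_1$.

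Similarly, (1) gives $E_P[gg^\top]w=E_Qg$. The estimates $\hat\Gamma$ and $\bar g$ have expected errors at most $C(\varepsilon_g+n^{-1/2}+n'^{-1/2})$. By the definition of $\hat w$ and (8) with $R=\emptyset$, the same bound holds for $|\hat w_z-w_z|$ on nonempty classes. Equation (4) gives
$$E\,\mathrm{Err}(\hat F)\le C\Big(E\varepsilon_g+\sqrt{\log d/n}+n'^{-1/2}\Big).\tag{9}$$
This proves the upper bound.

**Lower bound.** Let all variables take values $\pm1$. In the base model, $Z$ is uniform in both domains. Given $Z=z$, the first $m+1$ features are independent with densities $1+zx_i/2$, and the others are independent and uniform. Let $E[Y\mid X,Z]=Z/2$.

The first $m+1$ features have $\delta_i=1$, so Assumption 2 holds. In every variation below $Q_X\ge c\mu$, so it suffices to separate predictors in $L^1(\mu)$. We use Le Cam's and Fano's inequalities (Tsybakov, 2009).

*Test inputs.* Change $Q(Z=1)$ to $1/2+c/\sqrt{n'}$. The training law is unchanged, and the test samples have bounded KL divergence. The ratio $p_+/p_-$ is bounded above and below, so the predictor changes by at least $c/\sqrt{n'}$ everywhere.

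*Labels.* Let $E[Y\mid X,Z]=\beta X_j$ for an unknown $j>m+1$, where $\beta=c\min\{1,\sqrt{\log d/n}\}$. These predictors are $\beta$-separated. Each sample law has KL divergence at most $n\beta^2$ from the law with $\beta=0$. Fano's inequality gives error at least $c\beta$.

*Training inputs.* Split the remaining features into $x_1,\dots,x_t$ and $x'_1,\dots,x'_t$, with $t=\lfloor(d-m-1)/2\rfloor$. In class $+$, give them the density $\prod_i(1+\beta x_ix'_{\sigma(i)})$ for an unknown permutation $\sigma$. Take $\beta^2=c\min\{1/d,\log d/N\}$.

At most $t!/\lceil t/2\rceil!$ permutations differ from a given one in fewer than $t/2$ places. Hence there are at least $\lceil t/2\rceil!\ge e^{cd\log d}$ permutations that pairwise differ in at least $t/2$ places.

Let $v_\sigma=\log(p_+/p_-)$. For two such permutations, $v_\sigma-v_{\sigma'}$ is a polynomial of degree two with second moment at least $t\beta^2$ under $\mu$. Bonami's inequality $E\xi^4\le81(E\xi^2)^2$ for such polynomials and the Paley–Zygmund inequality give
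$$\mu\big(|v_\sigma-v_{\sigma'}|\ge\beta\sqrt t/2\big)\ge1/144.$$
Also $E_\mu v_\sigma^2\le C$. Both log ratios are therefore bounded by a constant outside a set of measure $1/288$.

The predictor has mean $\frac12\tanh(v_\sigma/2)$, so the predictors are $c\beta\sqrt d$-separated. Even with $Z$ revealed, the at most $3N$ observations have KL divergence at most $3Nt\beta^2$ from the base model. Fano's inequality gives error at least $c\beta\sqrt d$.

The largest of the three lower bounds is at least $c\psi$. ∎

### A.6 Proof of Theorem 4

The expert and test stages take polynomial time, and (9) holds for any estimated gate. It remains to achieve $E\varepsilon_g\le c\varepsilon$.

Let $\eta$ be a sufficiently small inverse polynomial in $d/\varepsilon$. To *guess* an object means to enumerate all possibilities, on a grid of mesh $\eta$ for real values. Each class requires a bounded number of guesses, each with polynomially many possibilities. We discard guesses that make a step undefined.

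**Step 1: Marginals of one class.** Fix $z$ and write $p=p_z$. Apply the small-block version of Lemma 1, with $p^\circ=p$ and the other classes as rivals. It gives sets $U\subseteq U^+$ with $|U^+|\le kb$, where $U^+$ contains all neighbors of $U$. It also gives a function $H$ of $x_{U^+}$ with $|H|\le Cd^k$ and
$$E_P[H\phi]=\pi_zE_p\phi\qquad\text{whenever $\phi$ does not depend on }x_U.$$

Guess $U$, $U^+$ and the table of $H$. Let $\phi$ range over indicators of configurations of at most $2\Delta+1$ features outside $U$. For the correct guess, polynomially many inputs estimate all these expectations within $C\eta$, with probability at least $1-\eta$. Each expectation is at least $c$. Taking ratios estimates all the corresponding conditional densities $p(x_i\mid x_A)$ within $C_1\eta$.

**Step 2: Single-feature conditionals.** If $i\notin U^+$, its neighbors lie outside $U$. We use the neighborhood test of Bresler et al. (2013). Among sets of at most $\Delta$ features outside $U\cup\{i\}$, choose $A$ such that adding any other such set changes the estimated conditional by at most $2C_1\eta$.

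The true neighborhood passes this test. For any set that passes, adding the true neighborhood shows that its estimate is within $3C_1\eta$ of $p^i$. For the boundedly many $i\in U^+$, guess the neighborhood and the table of $p^i$.

**Step 3: Log densities.** Fix a symbol $0$ in each alphabet. Möbius inversion gives
$$\log p(x)=\log p(0)+\sum_{S\ne\emptyset}\theta_S(x_S),\qquad\theta_S(x_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\log p(x_{S'},0).$$
For any $i\in S$, we may replace $p$ by $p^i$ in the last sum, because $\log p-\log p^i$ does not depend on $x_i$. Hence $\theta_S$ vanishes unless $S$ is a clique. For $|S|\le\Delta+1$, Step 2 estimates every entry of $\theta_S$ within $C_2\eta$.

Set all estimates of magnitude at most $C_2\eta$ to zero. The surviving terms lie on true cliques. Finally guess $\log(\pi_zp(0))\in[-Cd,Cd]$. The correct guesses give a function $u_z$ with
$$\sup_x|u_z(x)-\log(\pi_zp_z(x))|\le\eta':=Cd^{\Delta+1}\eta.$$

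**Step 4: Selection.** Form all tuples of at most $k$ functions produced in this way. Keep a tuple if:

- the interaction graph of each $u_z$ has degree at most $\Delta$;
- the densities proportional to $e^{u_z}$ are $(\Delta,\tau/2)$-local;
- their pairwise $D_m$-distances are at least $\gamma/2$.

These checks involve only the terms of $u_z$ and single-feature conditionals, so they take polynomial time. The correct tuple survives when $\eta'\sqrt d$ is small.

Each tuple defines a mixture $P'_X\propto\sum_ze^{u_z}$. Its gate and its conditionals $P'^i$ can be evaluated without the normalizing constant. On fresh inputs, choose the tuple with the largest average pseudo-likelihood $\sum_i\log P'^i(X)$ (Besag, 1975).

Relative to the truth, the population loss of a tuple is $\sum_iE_P\mathrm{KL}(P^i\|P'^i)$. For the correct tuple this is at most $2d\eta'$. Scores are bounded by $Cd$ and the list has polynomial size. By Hoeffding's inequality, polynomially many inputs ensure that the selected tuple has loss at most $3d\eta'$, with probability at least $1-\eta$.

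**Step 5: The gate.** Let $|U|\le4kb$ and fix $x_{-U}$. By (F2), the conditional law of $X_U$ is a $C$-Lipschitz function of the boundedly many values of $P^i$ with $i\in U$. By (F1), each configuration of $X_U$ has conditional probability at least $c$. Pinsker's inequality therefore gives
$$\varepsilon_U\le C\sum_{i\in U}E_P|P^i-P'^i|\le C\sqrt{d\eta'}.$$
Lemma 2, applied with $\tau/2$ and $\gamma/2$, gives $\varepsilon_g\le Cd^{4k}\sqrt{d\eta'}$ outside an event of probability $C\eta$. A small enough inverse polynomial $\eta$ completes the proof. ∎

### A.7 Proofs of Propositions 1 and 2

Features and labels take values $\pm1$. The first and last constructions use the standard technique of moment matching.

*Proof of Proposition 1.* Only the first $m'+1$ features depend on $Z$. The others are independent and uniform. In each construction, every pair of classes has $\delta_i>0$ on all the first $m'+1$ features, so $D_{m'}>0$.

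Suppose $m'+1\le k-2$. Let $Z$ be $\mathrm{Binomial}(k-1,1/2)$ in training, and let $Y=(-1)^Z$. Give the informative features independent densities $1+zx_i/(2k)$. Compare the weights $w_z=1+(-1)^z$ and $w'_z=1-(-1)^z$. The density $p_z(x)$ is a polynomial in $z$ of degree at most $k-2$, so its $(k-1)$-th finite difference vanishes. Thus $Q_X=Q'_X$, while the test labels are opposite.

In the other two cases, let $Z=\pm1$ be uniform in training and $p_z=\prod_{i\le m'+1}(1+zx_i/2)$.

Suppose $m'+1\le s$. Compare $E[Y\mid x,z]=0$ with $E'[Y\mid x,z]=z\,g_{-z}(x)$. Both give training mean zero at every $x$. If $Z=1$ throughout the test domain, the test means are $0$ and $g_{-1}(x)>0$.

Suppose $m'\le\Delta$. Write $p_z=\bar p+z\phi$. In the first model let $E[Y\mid x,z]=z/4$ and $E_QZ=1/4$. In the second let $p'_z=\bar p+z\phi/2$, $E'[Y\mid x,z]=z/2$ and $E_{Q'}Z=1/2$.

Each $p'_z$ is a mixture of $p_+$ and $p_-$, so it is $(\Delta,1/2)$-local. The ratio $p'_+/p'_-$ is strictly increasing in $p_+/p_-$, so it depends on every informative feature. Both models have training density $\bar p+y\phi/4$ with respect to the uniform law of $(X,Y)$, and test feature density $\bar p+\phi/4$. Their test label means are $1/16$ and $1/4$. ∎

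*Proof of Proposition 2.* Let $Z=J/r$, where $J$ is $\mathrm{Binomial}(r,1/2)$ in training. Put
$$p_z=\prod_i(1+azx_i),\qquad a=\frac1{2\sqrt d},\qquad E[Y\mid X,Z]=\frac{(-1)^J}{2r}.$$
Compare the weights $1\pm(-1)^J$. Both models satisfy Assumption 4 and have the same $P$. Their test label laws are at distance $1/r$, so their predictors differ by at least $1/r-\varepsilon$.

Up to sign, $Q_X-Q'_X$ is $2^{1-r}$ times the $r$-th finite difference of $z\mapsto p_z$ with step $1/r$. It vanishes if $r>d$. In general,
$$\partial_z^rp_z=r!\,p_z\sum_{|S|=r}\prod_{i\in S}\xi_i,\qquad\xi_i=\frac{ax_i}{1+azx_i}.$$
Under $p_z$, the $\xi_i$ are independent and centered, with variance at most $1/d$. Hence
$$\|\partial_z^rp_z\|\le r!\binom dr^{1/2}d^{-r/2}\le\sqrt{r!},$$
and $\varepsilon\le2^{1-r}r^{-r}\sqrt{r!}\le r^{-r/2}$. ∎

## B DETAILED DISCUSSION ON ASSUMPTIONS

Our assumptions and those of Prashant et al. (2025) are not nested. They use auxiliary information and leave the feature distribution largely unrestricted. We restrict that distribution and use no auxiliary information.

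| | This paper | Prashant et al. (2025) |
|---|---|---|
| Auxiliary data | None | A proxy or several domains |
| Weak overlap | Not required | Required |
| Features given $Z$ | Local, with unknown graphs | No sparsity requirement |
| Label given $(X,Z)$ | Uses at most $s$ features | No sparsity requirement |
| Confounder | Finite, or continuous under Assumption 4 | Finite |

**Causal direction.** Suppose that within each class $(X,Y)$ is Markov to a DAG of degree at most $D$, with mechanism densities in $[\kappa,1/\kappa]$. Markov blankets have size at most $D^2$, and summing out $Y$ joins only the members of its blanket. Assumption 1 therefore holds with $\Delta=2D^2$, $s=kD^2$ and $\tau=\kappa^{2(D+1)}$. The label may be a cause of some features and an effect of others.

**Labels that cause many features.** If a finite label affects every feature, take the pair $(Z,Y)$ as the latent class and set $s=0$. Theorem 1 applies whenever these enlarged classes satisfy Assumptions 1–3, as do Theorems 3 and 4 for finite alphabets. The joint law of $(Z,Y)$ may then shift arbitrarily.
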